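# Feature Selection for Fused Gromov–Wasserstein Needs Only $O(k\log N)$ Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-selected fused Gromov–Wasserstein (fsFGW) distances explain how two attributed graphs differ by finding a few node features whose suppression makes the graphs match. There are $\binom dk$ ways to suppress $k$ of $d$ features, and the existing algorithm has no global guarantee. We show that the number of candidates need not depend on $d$. For graphs with $N$ nodes in total and cost exponent $1\le q\le2$, the features can be ranked in polynomial time, without solving any transport problem, so that the first $O(k\log N/(\varepsilon\eta))$ reproduce the effect of suppressing *any* $k$ features. This holds for every structure and every transport plan, up to a factor $1+\varepsilon$ in cost and a fraction $\eta$ of the mass. The logarithm is optimal. In the Wasserstein-1 case no mass has to be discarded, and we obtain an $O(\log N)$-approximation and a fixed-parameter approximation scheme. Under standard complexity assumptions, this ratio is optimal up to $O(\log\log N)$, and discarding mass is necessary in all other cases.

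## 1 Introduction

The Gromov–Wasserstein (GW) distance [1] compares objects through their internal geometry, and its fused version (FGW) [2] also compares node features. Lee, Yu, Li and Clark [3] recently introduced feature-selected FGW (fsFGW), which optimizes jointly over a transport plan and a set of features to suppress. The suppressed features are reported as those that differentiate the two objects.

This interpretation requires a good solution of the joint problem. The alternating scheme of [3] may stop at a local minimum, a limitation its authors point out. The same search arises in feature shift localization [4] and in transport-based explanations of distribution shift, where features are chosen by mean differences [5] or by attributions under a computed plan [6]. Feature-robust transport [7] emphasizes discordant features instead of suppressing them, which gives a convex problem. The closest approximation result that we know is robust nearest neighbor search [8]. There the ignored coordinates may vary between pairs, and no matching is required. Hardness of GW itself is studied in [9]. To our knowledge, no dimension-free guarantee is known for choosing features and a plan together, even without the GW term.

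We show that this choice is governed by the **logarithm of the number of nodes**, whatever the number of features. There are three results.

**(1) Universal screening** (Theorem 4). One list of $O(k\log N)$ features contains everything that matters about every suppression of $k$ features, outside a small fraction of the mass. The list is computed from the pooled node features alone.

**(2) Global guarantees for full plans** (Theorem 7). For the Wasserstein-1 cost, Lasso and Ridge fsFGW have a polynomial-time $O(\log N)$-approximation. A $(1+\varepsilon)$-optimal set of $k$ features can be found in time $(O(\varepsilon^{-2}\log N))^k$ times a polynomial.

**(3) Hardness** (Theorem 8). The ratio in (2) cannot be improved to $o(\log N/\log\log N)$. Every other case is NP-hard to approximate within $2^{\log^{1-\delta}N}$, even on instances where classical FGW is easy.

The positive results follow from one inequality for finite point sets, given in Section 3. Sections 4 and 5 state the guarantees and the lower bounds.

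## 2 Background and Motivation: Feature-Selected FGW

We fix notation and explain why the scores of a single plan can be misleading.

### 2.1 The fsFGW Distance

Two objects have $n$ and $m$ nodes, structure matrices $\mathbf C^X,\mathbf C^Y$, and probability vectors $\mathbf a,\mathbf b$. Let $V$ be the disjoint union of their node sets, let $N=n+m$, and let $\mu=(\mathbf a,\mathbf b)/2$ be the pooled measure on $V$. Node $u$ has features $z_u\in\mathbb R^d$. For $q\ge1$, $S\subseteq[d]$ and suppression weights $\mathbf w\in[0,1]^d$, put
$$c_r(u,v)=|z_{ur}-z_{vr}|^q,\qquad c_S=\sum_{r\in S}c_r,\qquad c^{\mathbf w}=\sum_{r=1}^d(1-w_r)c_r .$$
For a nonnegative $n\times m$ matrix $\mathbf T$ and $\alpha\in[0,1)$, define
$$s_r(\mathbf T)=\sum_{i,j}T_{ij}c_r(i,j),\qquad \mathrm{GW}(\mathbf T)=\sum_{i,i',j,j'}|C^X_{ii'}-C^Y_{jj'}|^qT_{ij}T_{i'j'},$$
$$F(\mathbf T,\mathbf w)=(1-\alpha)\sum_r(1-w_r)s_r(\mathbf T)+\alpha\,\mathrm{GW}(\mathbf T).$$
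Let $U(\mathbf a,\mathbf b)$ be the set of couplings of $\mathbf a$ and $\mathbf b$.

**Weight penalty.** With $R(\mathbf w)=\|\mathbf w\|_1$ (Lasso) or $R(\mathbf w)=\frac12\|\mathbf w\|_2^2$ (Ridge), and $\lambda>0$, the distance of [3] is
$$\mathrm{fsFGW}^\star=\min_{\mathbf T\in U(\mathbf a,\mathbf b),\ \mathbf w\in[0,1]^d}F(\mathbf T,\mathbf w)+\lambda R(\mathbf w).$$

**Weight budget.** For an integer $1\le k\le d$, let $\mathrm{OPT}_k$ be the minimum of $F$ over $\mathbf T\in U(\mathbf a,\mathbf b)$ and $\mathbf w\in[0,1]^d$ with $\|\mathbf w\|_1\le k$. Since $F$ is affine and nonincreasing in $\mathbf w$, the minimum is attained at an indicator $\mathbf 1_B$ with $|B|=k$. The Simplex mode of [3] is the case $k=1$. Our positive results also cover the groupwise mode, with the same proofs, on taking $c_r$ to be the average cost of group $r$.

**Partial plans.** As in [10], an *$\eta$-partial plan* is a nonnegative matrix of mass $1-\eta$ whose marginals are at most $\mathbf a$ and $\mathbf b$. A *partial FGW solve* minimizes $F(\cdot,\mathbf w)$ over such plans for fixed $\mathbf w$.

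We write $\bar B=[d]\setminus B$, and $\mathbf w_J$ for $\mathbf w$ with its entries outside $J$ set to zero. In running-time claims, masses and costs are given as rationals.

### 2.2 Why Feature Scores Do Not Identify the Features to Suppress

The algorithm of [3] starts from $\mathbf w=\mathbf 0$ and alternately minimizes over $\mathbf T$ and $\mathbf w$.

**Lemma 1 (Local minima).** *For Lasso and Ridge, alternating minimization can be suboptimal by a factor $d-1$, even with $n=m=2$, $\alpha=0$ and exact updates.*

*Proof.* Give the first object the features $(0,\mathbf 0),(d,\mathbf 1)$ and the second $(d,\mathbf 0),(0,\mathbf 1)$. Use uniform masses and $\lambda=1/2$. The initial plan matches on feature 1, so $s_1=0$ and $s_r=1$ for $r\ge2$. The update suppresses features $2,\dots,d$, and this is a fixed point. The other matching only needs to suppress feature 1. ∎

## 3 Feature Ranking with Node Shares

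We replace the scores of one plan by quantities that control all pairs of nodes at once, and then turn them into a ranking.

### 3.1 Node Shares

Set $\Lambda=\ln N$ for $q\le2$. For $q>2$, set $\Lambda=C_q\ln^qN$, where $C_q$ is a sufficiently large constant depending only on $q$.

**Theorem 2 (Shares).** *For every $S\subseteq[d]$ there are numbers $\beta_r(u)\ge0$ such that, for all $r\in S$ and $u,v\in V$,*
$$c_r(u,v)\le\big(\beta_r(u)+\beta_r(v)\big)\,c_S(u,v),\qquad \sum_{r\in S}\beta_r(u)\le\Lambda. \tag{1}$$

We call these numbers *shares for $S$*. The constraints are linear, so shares can be computed by a linear program that minimizes $\max_u\sum_r\beta_r(u)$.

For $q\le2$, the proof observes a node through Gaussian noise and integrates the estimation error in feature $r$ over all noise levels. The I-MMSE identity [11, 12] bounds the total error, and Le Cam's two-point argument bounds each feature's error from below. The first inequality in (1) has the form of a Hajłasz gradient bound [13]. A combinatorial relative of the second is the fact, used in [14], that among $N$ distinct strings some string is identified by $\log_2N$ coordinates.

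### 3.2 From Shares to a Ranking

Sorting by shares is not enough, because large features can hide smaller ones. We recompute the scores after each removal and accumulate them, as in the primal-dual covering method of Bar-Yehuda and Even [15]. Leverage score reweighting [16] plays a similar role for matrices.

**Algorithm 1 (Ranking).** Set $S_1=[d]$ and $L_r=0$ for all $r$. For $t=1,\dots,d$:

1. Obtain a probability vector $p^t$ supported on $S_t$ from a *scoring rule*.
2. Let $\delta_t=\min\{(1-L_r)/p^t_r:p^t_r>0\}$, and let $r_t$ attain the minimum.
3. Add $\delta_tp^t_r$ to each load $L_r$, and set $S_{t+1}=S_t\setminus\{r_t\}$.

Let $J_\ell=\{r_t:t\le\min(\ell,d)\}$ be the *prefix* of length $\ell$.

**Lemma 3 (Loads).** *For any scoring rule and $1\le\ell\le d$, there is a probability vector $\theta$ on $[\ell]$ with $\sum_{t\le\ell}\theta_tp^t_r\le1/\ell$ for every $r$.*

*Proof.* No load exceeds 1. After $\ell$ steps at least $\ell$ loads equal 1, so $\sum_{t\le\ell}\delta_t\ge\ell$. Take $\theta_t$ proportional to $\delta_t$. ∎

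**Pooled ranking.** At step $t$, compute shares $\beta^t$ for $S_t$. Take $p^t_r$ proportional to $\sum_u\mu_u\beta^t_r(u)$, or uniform on $S_t$ if these sums all vanish. Then
$$\sum_u\mu_u\beta^t_r(u)\le\Lambda p^t_r. \tag{2}$$

**Summary.** The pooled ranking takes $d$ linear programs. It does not use the structure matrices, $\alpha$, $\lambda$ or $k$, nor the information of which object a node belongs to.

## 4 Theoretical Properties of the Ranking

Proofs for this section are in Appendix A. Throughout, $0<\varepsilon\le1$ and $0<\eta<1$. We begin with the main result.

**Theorem 4 (Screening).** *Let $\ell\ge1$, let $J=J_\ell$ be a prefix of the pooled ranking, and let $\mathbf w\in[0,1]^d$ be arbitrary.*

*(i) There is $h:V\to[0,\infty)$ with $\sum_u\mu_uh(u)\le\Lambda\|\mathbf w\|_1/\ell$ such that, for all $u,v\in V$,*
$$\big(1-h(u)-h(v)\big)\,c^{\mathbf w_J}(u,v)\ \le\ c^{\mathbf w}(u,v)\ \le\ c^{\mathbf w_J}(u,v).$$

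*(ii) If $\|\mathbf w\|_1\le k$ and $\ell\ge4k\Lambda/(\varepsilon\eta)$, then for every $\mathbf T\in U(\mathbf a,\mathbf b)$ there is an $\eta$-partial plan $\mathbf T'\le\mathbf T$ with*
$$F(\mathbf T',\mathbf w_J)\le(1+\varepsilon)F(\mathbf T,\mathbf w).$$

*For $q\le2$, the bound in (i) is optimal up to an absolute constant.*

In particular, the list contains every indispensable set of at most $k$ features. Suppose that suppressing any proper subset of such a set $B$ leaves the partial FGW cost above $(1+\varepsilon)F(\mathbf T,\mathbf 1_B)$. Then (ii) forces $B\subseteq J$.

**Corollary 5 (Global optimization).** *For every $q$ and $\alpha$:*

- *Budget: $(O(\Lambda/(\varepsilon\eta)))^k$ partial FGW solves yield $k$ features and an $\eta$-partial plan of cost at most $(1+\varepsilon)\mathrm{OPT}_k$.*
- *Lasso and Ridge: $d+1$ partial FGW solves yield weights and an $\eta$-partial plan of penalized cost at most $(16\Lambda/\eta+4)\,\mathrm{fsFGW}^\star$.*

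For $\alpha=0$ each solve is a linear program.

We next remove the loss of mass when $q=1$ and $\alpha=0$. Let $W(S)=\min_{\mathbf T\in U(\mathbf a,\mathbf b)}\sum_{r\in S}s_r(\mathbf T)$ be the Wasserstein-1 distance on the features in $S$. The following attribution bound remains valid when the plan is re-optimized after suppression.

**Theorem 6 (Sensitivity).** *Let $q=1$. For nonempty $S$, one can compute in polynomial time a probability vector $\pi^S$ on $S$ such that, for every $B\subseteq[d]$,*
$$W(S\setminus B)\ge\Big(1-\sqrt{32\,\pi^S(B)\ln N}\Big)W(S).$$

The *transport ranking* is Algorithm 1 with $p^t=\pi^{S_t}$.

**Theorem 7 (Full plans).** *Let $q=1$ and $\alpha=0$, and use the transport ranking.*

*(i) For all $k$ and $\varepsilon$, $W(\bar J_\ell)\le(1+\varepsilon)\mathrm{OPT}_k$ whenever $\ell\ge128\,k\ln N/\varepsilon^2$.*

*(ii) For Lasso and Ridge and every $\lambda$, suppressing the best prefix gives a feasible solution of value at most $(512\ln N+4)\,\mathrm{fsFGW}^\star$.*

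*(iii) A set $D$ with $|D|\le k$ and $W(\bar D)\le(1+\varepsilon)\mathrm{OPT}_k$ can be found deterministically in time $(O(\varepsilon^{-2}\log N))^k$ times a polynomial in the input size.*

## 5 Hardness of Approximation

The next theorem concerns $\mathrm{fsFGW}^\star$ with full plans. It is proved in Appendix B.

**Theorem 8 (Hardness).** *Fix $q\ge1$, $\alpha\in[0,1)$, and either penalty.*

*(i) If $(q,\alpha)=(1,0)$, there is $c>0$ such that no polynomial-time algorithm has ratio $c\log N/\log\log N$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O(\log\log s)})$, where $s$ is the input length.*

*(ii) Otherwise, approximation within $2^{\log^{1-\delta}N}$ is NP-hard for every fixed $\delta>0$.*

*Both statements hold on instances where, for every $\mathbf w$, the transport update can be solved exactly in polynomial time.*

The difficulty therefore comes from feature selection and not from the GW solve. Part (ii) also shows that, unless $\mathrm P=\mathrm{NP}$, the penalty guarantee of Corollary 5 has no full-plan analogue outside the case of Theorem 7.

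## 6 Discussion and Conclusions

Up to small errors in cost and mass, $N$ nodes leave room for only $O(k\log N)$ features that can matter to a suppression of size $k$. This reduces fsFGW to a search whose size does not depend on the number of features.

**Limitations.** A factor $\log\log N$ separates Theorems 7(ii) and 8(i), and we do not know the optimal $\Lambda$ for $q>2$. For $\alpha>0$, Corollary 5 is a reduction to partial FGW, which remains non-convex. The constants are not optimized, and we report no experiments.

**Broader Impacts.** The pooled ranking does not know which object a node comes from. Membership in the list is therefore not evidence that a feature differentiates the objects. Applications such as redistricting should report the features selected from the list.

## A Additional Details for Shares and Rankings

### A.1 Proof of Theorem 2: Existence of Shares

The first inequality in (1) is trivial when $c_S(u,v)=0$, so we check it only when $c_S(u,v)>0$.

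**The case $q\le2$.**

*Step 1: Define the shares.* By Schoenberg's theorem [17], every finite subset of $(\mathbb R,|x-y|^{q/2})$ embeds isometrically in Euclidean space. Choose vectors $\phi_{ur}$ with $\|\phi_{ur}-\phi_{vr}\|^2=c_r(u,v)$, and concatenate them into $\phi_u=(\phi_{ur})_{r\in S}$. Let $G$ be a standard Gaussian vector, and let $\gamma_{t,u}$ be the density of $\sqrt t\,\phi_u+G$. Define
$$\hat\phi_t(y)=\frac{\sum_v\gamma_{t,v}(y)\phi_v}{\sum_v\gamma_{t,v}(y)},\qquad \beta_r(u)=\frac12\int_0^\infty\!\!\int\|\hat\phi_{t,r}(y)-\phi_{ur}\|^2\gamma_{t,u}(y)\,dy\,dt,$$
where $\hat\phi_{t,r}$ is block $r$ of $\hat\phi_t$.

*Step 2: Bound their sum.* This is the computation behind [11, 12]. Fix $u$, write $\Delta_v=\phi_v-\phi_u$, and set
$$\Psi(t)=\mathbb E\ln\sum_v\exp\Big(\sqrt t\,G\cdot\Delta_v-\tfrac t2\|\Delta_v\|^2\Big).$$
The function $\Psi$ is continuous and $\Psi(0)=\ln N$. Also $\Psi\ge0$, because the term $v=u$ equals 1.

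Let $\langle\cdot\rangle$ denote the average over $v$ with weights proportional to these exponentials. Then $\langle\Delta\rangle=\hat\phi_t(\sqrt t\phi_u+G)-\phi_u$. Gaussian integration by parts gives
$$\mathbb E\,G\cdot\langle\Delta\rangle=\sqrt t\;\mathbb E\big[\langle\|\Delta\|^2\rangle-\|\langle\Delta\rangle\|^2\big].$$
Hence, for $t>0$,
$$\Psi'(t)=\frac{\mathbb E\,G\cdot\langle\Delta\rangle}{2\sqrt t}-\frac12\mathbb E\langle\|\Delta\|^2\rangle=-\frac12\mathbb E\|\langle\Delta\rangle\|^2 .$$
Therefore $\sum_r\beta_r(u)=-\int_0^\infty\Psi'(t)\,dt\le\ln N$.

*Step 3: Compare two nodes.* Every vector $x$ satisfies $\|x-\phi_{ur}\|^2+\|x-\phi_{vr}\|^2\ge c_r(u,v)/2$. For a standard normal scalar $Z$,
$$\int\min(\gamma_{t,u},\gamma_{t,v})\,dy=\Pr\big[4Z^2\ge t\,c_S(u,v)\big].$$
The integral of this probability over $t>0$ is $4/c_S(u,v)$. Thus
$$\beta_r(u)+\beta_r(v)\ge\frac12\cdot\frac{c_r(u,v)}2\cdot\frac4{c_S(u,v)}=\frac{c_r(u,v)}{c_S(u,v)}.$$

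**The case $q>2$.** The function $\rho=c_S^{1/q}$ is a pseudometric. Put $Z_u(t)=\sum_{x\in V}e^{-t\rho(u,x)}$ and $P_{t,u}(x)=e^{-t\rho(u,x)}/Z_u(t)$. With $\kappa=2^{2q-1}/\Gamma(q)$, define
$$\beta_r(u)=\kappa\int_0^\infty t^{q-1}\sum_xP_{t,u}(x)\,c_r(u,x)\,dt.$$
The triangle inequality gives $P_{t,v}\ge e^{-2t\rho(u,v)}P_{t,u}$ and $c_r(u,x)+c_r(v,x)\ge2^{1-q}c_r(u,v)$. Hence
$$\beta_r(u)+\beta_r(v)\ge\kappa\,2^{1-q}c_r(u,v)\int_0^\infty t^{q-1}e^{-2t\rho(u,v)}dt=\frac{c_r(u,v)}{c_S(u,v)}.$$

Since $Z_u(0)=N$ and $Z_u\ge1$, integrating $-(\ln Z_u)'$ gives $\int_0^\infty\sum_xP_{t,u}(x)\rho(u,x)\,dt\le\ln N$. The terms with $t\rho(u,x)\le2\ln N$ therefore contribute at most $\kappa(2\ln N)^{q-1}\ln N$ to $\sum_r\beta_r(u)$. The remaining terms contribute at most
$$\kappa N\int_{2\ln N}^\infty y^{q-1}e^{-y}dy\le\kappa\int_0^\infty y^{q-1}e^{-y/2}dy=\kappa\,2^q\Gamma(q).$$
As $N\ge2$, the total is at most $C_q\ln^qN$. ∎

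### A.2 Proof of Theorem 4: Screening

**Part (i).** If $\ell\ge d$, take $h=0$. Otherwise take $\theta$ from Lemma 3 and set
$$h(u)=\sum_{t\le\ell}\theta_t\sum_{r\in S_t}w_r\beta^t_r(u).$$
By (2) and Lemma 3, $\sum_u\mu_uh(u)\le\Lambda\|\mathbf w\|_1/\ell$.

Fix $u,v$, and evaluate all costs at this pair. Let $A=\sum_{r\notin J}w_rc_r$, so that $c^{\mathbf w_J}=c^{\mathbf w}+A$. We may assume $A>0$. For $t\le\ell$ let $A_t=\sum_{r\in S_t}w_rc_r$. Then $A_t\ge A$ because $S_t\supseteq\bar J$, and $c_{S_t}\le A_t+c^{\mathbf w}$. By (1),
$$\frac A{A+c^{\mathbf w}}\le\frac{A_t}{A_t+c^{\mathbf w}}\le\frac{A_t}{c_{S_t}}\le\sum_{r\in S_t}w_r\big(\beta^t_r(u)+\beta^t_r(v)\big).$$
Averaging with weights $\theta_t$ gives $A\le(h(u)+h(v))\,c^{\mathbf w_J}$, which is the claim.

**Part (ii).** We have $\sum_{i,j}T_{ij}(h(i)+h(j))\le2k\Lambda/\ell\le\varepsilon\eta/2$. The pairs with $h(i)+h(j)>\varepsilon/2$ thus carry mass at most $\eta$. Delete them, and scale the remainder down to mass $1-\eta$ to obtain $\mathbf T'$. On its support,
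$$c^{\mathbf w_J}\le c^{\mathbf w}/(1-\varepsilon/2)\le(1+\varepsilon)c^{\mathbf w}.$$
Since $\mathbf T'\le\mathbf T$, we also have $\mathrm{GW}(\mathbf T')\le\mathrm{GW}(\mathbf T)$. This proves (ii).

**Optimality.** Let both objects be the uniform cube $\{0,1\}^L$ with each coordinate repeated $2M$ times, where $M\ge k$. Then $N=2^{L+1}$. Any set $J$ of size $\ell=LM$ misses at least $M$ copies of some coordinate. Let $\mathbf w$ indicate $k$ of these copies. For neighbors in that direction, $c^{\mathbf w_J}=2M$ and $c^{\mathbf w}=2M-k$, so $h(u)+h(v)\ge k/(2M)$. These pairs partition each cube. Therefore $\sum_u\mu_uh(u)\ge kL/(4\ell)$. ∎

The factor $k\log N$ is also necessary in (ii) for any list that sees only the pooled nodes. Take one cube with each coordinate repeated $k$ times, let $\alpha=0$, and split the cube into two objects along any coordinate. Suppressing the copies of that coordinate gives cost zero, while retaining one of them gives every partial plan positive cost. So the list must contain all $k\log_2N$ features.

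### A.3 Proof of Corollary 5: Global Optimization

**Budget.** Let $\ell=\lceil4k\Lambda/(\varepsilon\eta)\rceil$, and try the at most $(e\ell/k)^k$ subsets of $J_\ell$ of size $k$. If $B$ attains $\mathrm{OPT}_k$, one of them contains $B\cap J_\ell$. Apply Theorem 4(ii).

**Lasso and Ridge.** Try the prefixes $J_0=\emptyset,J_1,\dots,J_d$. For an optimal pair $(\mathbf T^\star,\mathbf w^\star)$, let $B=\{r:w^\star_r>1/2\}$. Then
$$F(\mathbf T^\star,\mathbf 1_B)\le2F(\mathbf T^\star,\mathbf w^\star),\qquad R(\mathbf 1_B)\le4R(\mathbf w^\star). \tag{3}$$
If $B=\emptyset$, use $J_0$. Otherwise let $C=4\Lambda/\eta$ and $\ell=\lceil C|B|\rceil$. By Theorem 4(ii) with $\varepsilon=1$, suppressing $J_\ell$ gives partial cost at most $4F(\mathbf T^\star,\mathbf w^\star)$. Its penalty is at most $\lambda(C+1)R(\mathbf 1_B)\le4(C+1)\lambda R(\mathbf w^\star)$. The ratio is therefore at most $4(C+1)$. ∎

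### A.4 Proof of Theorem 6: Sensitivity

We may assume $W:=W(S)>0$ and $B\subseteq S$. The argument is a discrete Lipschitz truncation in the sense of [18].

*Step 1: Define the scores.* Take an optimal plan $\mathbf T$ for $c_S$ and shares $\beta$ for $S$. Put
$$\sigma_r=\frac1W\sum_{i,j}T_{ij}\,c_S(i,j)\big(\beta_r(i)+\beta_r(j)\big).$$
By (1), $1\le\sigma(S)\le2\ln N$. Let $\pi^S=\sigma/\sigma(S)$.

*Step 2: Isolate the nodes that $B$ affects.* For $0<\tau<1/2$, let $V_0=\{u:\sum_{r\in B}\beta_r(u)\le\tau\}$. By (1), $c_{S\setminus B}\ge(1-2\tau)c_S$ on $V_0\times V_0$. Let $W'$ be the sum of $T_{ij}c_S(i,j)$ over pairs with an endpoint outside $V_0$. Markov's inequality gives $W'\le W\sigma(B)/\tau$.

*Step 3: Repair the dual potential.* Kantorovich–Rubinstein duality gives a function $f:V\to\mathbb R$ that is 1-Lipschitz for $c_S$ and satisfies $f(i)-f(j)=c_S(i,j)$ on the support of $\mathbf T$. On $V_0$, the function $(1-2\tau)f$ is 1-Lipschitz for $c_{S\setminus B}$. McShane's formula
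$$\tilde f(u)=\min_{v\in V_0}\big[(1-2\tau)f(v)+c_{S\setminus B}(u,v)\big]$$
extends it to $V$ with the same property. If $V_0$ is empty, take $\tilde f=0$.

On the support of $\mathbf T$, the difference $\tilde f(i)-\tilde f(j)$ equals $(1-2\tau)c_S(i,j)$ if $i,j\in V_0$, and is at least $-c_S(i,j)$ otherwise. By weak duality,
$$W(S\setminus B)\ge\sum_{i,j}T_{ij}\big(\tilde f(i)-\tilde f(j)\big)\ge(1-2\tau)(W-W')-W'\ge\Big(1-2\tau-\frac{2\sigma(B)}\tau\Big)W.$$
Letting $\tau\to\sqrt{\sigma(B)}$ gives $W(S\setminus B)\ge(1-4\sqrt{\sigma(B)})W$ when $\sigma(B)<1/4$, and this bound is trivial otherwise. Finally, $\sigma(B)\le2\pi^S(B)\ln N$. ∎

### A.5 Proof of Theorem 7: Full Plans

**Part (i).** Let $B$ attain $\mathrm{OPT}_k$. If $\ell\ge d$, then $W(\bar J_\ell)=0$. Otherwise Lemma 3 gives $t\le\ell$ with $p^t(B)\le k/\ell$. Since $W$ is monotone, Theorem 6 yields
$$\mathrm{OPT}_k\ge W(S_t\setminus B)\ge(1-\varepsilon/2)W(S_t)\ge(1-\varepsilon/2)W(\bar J_\ell).$$

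**Part (ii).** Repeat the argument following (3), using part (i) with $\varepsilon=1$ and $C=128\ln N$.

**Part (iii).** Let $\ell=\lceil128k\ln N/\varepsilon^2\rceil$. If $d\le\ell$, try all sets of $k$ features.

Otherwise, for each $\xi\in\{0,1\}^\ell$ with at most $k$ ones, run $\ell$ steps of Algorithm 1 with the following rule. At step $t$, put $D_t=\{r_{t'}:t'<t,\ \xi_{t'}=1\}$. Choose a probability vector $p^t$ on $S_t$ with $p^t_r\ge\pi^{\bar D_t}_r$ for all $r\in S_t$. Return the best set $D_t$ seen in any run. In either case there are at most $(e\ell/k)^k$ trials.

Let $B$ attain $\mathrm{OPT}_k$. Since $r_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, there is a run in which $\xi_t=1$ exactly when $r_t\in B$. In this run $D_t=B\setminus S_t$. Lemma 3 gives $t$ with $\pi^{\bar D_t}(B)\le p^t(B)\le k/\ell$. Theorem 6 then gives $W(\bar B)\ge(1-\varepsilon/2)W(\bar D_t)$. ∎

## B Additional Details for Hardness of Approximation

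All instances have $n=m$ and uniform masses. Let $\bar\lambda=\lambda$ for Lasso and $\bar\lambda=\lambda/2$ for Ridge. Minimizing over $\mathbf w$ first, as in [3], gives
$$\mathrm{fsFGW}^\star=\min_{\mathbf T}\sum_rg(s_r(\mathbf T))+\alpha\,\mathrm{GW}(\mathbf T).$$
Here $g$ is concave, $0\le g(x)\le\min\{(1-\alpha)x,\bar\lambda\}$, and $g(x)=\bar\lambda$ whenever $(1-\alpha)x\ge\lambda$.

For $\alpha=0$, concavity implies that a bijection is optimal, and the transport update is a linear program. A bijection *changes* feature $r$ if some matched pair differs in that feature.

### B.1 Proof of Theorem 8(i): The Wasserstein-1 Case

*Step 1: Encode hitting set.* Consider a family of nonempty sets $e\subseteq[d]$. For each $e$, add the indicator vectors of its even subsets to the first object, and those of its odd subsets to the second. Thus $N=\sum_e2^{|e|}$. Take $\lambda=1/n$, so that each changed feature costs exactly $\bar\lambda$.

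If $B$ meets $e$, toggling a fixed element of $B\cap e$ matches the nodes of $e$ and changes nothing outside $B$. Conversely, suppose $B$ misses some set, and let $e$ be inclusion-maximal among the missed sets. Count the nodes whose restriction to $\bar B$ equals $\mathbf 1_e$. Sets that meet $B$ contribute equally to both objects. Among the missed sets only $e$ contributes, and it contributes to just one object. So every bijection changes a feature outside $B$.

Hence $\mathrm{fsFGW}^\star/\bar\lambda$ is the minimum size of a hitting set. It remains to construct hard instances with small sets. We follow the label cover approach of [21, 22], with a Hadamard code as the gadget.

*Step 2: Start from label cover.* We use the following consequence of the PCP and parallel repetition theorems [19, 20], in the regular form of [21]. Given a 3SAT formula of size $s$ and $0<\delta_0\le1/2$, one can construct in time $s^{O(\log(1/\delta_0))}$ a biregular bipartite graph with projection constraints over an alphabet $\Sigma$ of size $\delta_0^{-O(1)}$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise none satisfies more than a fraction $\delta_0$.

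Clone each vertex as many times as there are vertices on the opposite side, and join all clones of adjacent vertices. This preserves the value and makes the graph regular.

Let $K$ be the power of two in $[\log_2s,2\log_2s)$, and take $\delta_0=1/(4K^2)$. Identify $\Sigma$ with a subset of $\mathbb F_K^A$, where $A=O(1)$. Put $M=A\log_2K+1$.

*Step 3: Build the sets.* The features are the triples $(u,\omega,y)$, where $u$ is a vertex, $\omega\in\mathbb F_K^A$ and $y\in\mathbb F_K$. Such a feature *catches* the label $a$ at $u$ if $\langle\omega,a\rangle=y$. For each constraint $uv$, include every set $e$ of features at $u$ and $v$ such that:

- $e$ uses at most $M$ values of $\omega$ at each endpoint;
- for every satisfying pair $(a,a')$, some feature of $e$ catches $a$ at $u$ or $a'$ at $v$.

These sets are nonempty and have size at most $2MK$. There are at most $K^{2AM}2^{2MK}$ of them per constraint. So $N$, $d$ and the construction time are all at most $2^{O(K\log K)}=s^{O(\log\log s)}$.

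If the formula is satisfiable, the features that catch a satisfying labeling form a hitting set of size $d/K$.

*Step 4: Decode a small hitting set.* Suppose $B$ is a hitting set with $|B|\le d/32$. Call $u$ *light* if $B$ contains at most $1/8$ of its features. At most a quarter of the vertices are not light. By regularity, at least half of the constraints have two light endpoints. For light $u$, define
$$\mathcal L_u=\Big\{a\in\Sigma:\Pr_\omega\big[(u,\omega,\langle\omega,a\rangle)\in B\big]\ge\tfrac12\Big\}.$$
Let $\nu(\omega,y)$ count the labels $a\in\mathcal L_u$ with $\langle\omega,a\rangle=y$. Distinct labels collide with probability $1/K$, so Cauchy–Schwarz gives
$$\frac{|\mathcal L_u|^2}4\le\Big(\mathbb E_\omega\!\!\sum_{y:(u,\omega,y)\in B}\!\!\nu(\omega,y)\Big)^2\le\frac K8\Big(|\mathcal L_u|+\frac{|\mathcal L_u|^2}K\Big).$$
Thus $|\mathcal L_u|\le K$.

Each label outside $\mathcal L_u$ is caught by a feature outside $B$ for more than half of all $\omega$. Since $|\Sigma|2^{-M}<1$, some $M$ values of $\omega$ catch all these labels using only features outside $B$.

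Now let $uv$ have two light endpoints. If $\mathcal L_u\times\mathcal L_v$ contained no satisfying pair, the features just found at $u$ and $v$ would form a set of the family that $B$ misses. So it contains one. Choosing labels uniformly from the lists satisfies an expected fraction at least $1/(2K^2)>\delta_0$ of the constraints, and the formula is satisfiable.

The gap is therefore at least $K/32$. Since $\log N=O(K\log K)$, this is $\Omega(\log N/\log\log N)$. ∎

### B.2 Proof of Theorem 8(ii): All Other Cases

Let $\Phi$ be an AND of clauses, where each clause is an OR of terms and each term is a nonempty AND of unnegated variables. Let $P$ be the number of variables, and let $\mathrm{opt}(\Phi)$ be the least number of true variables in a satisfying assignment. Dinur and Safra [23] proved that approximating $\mathrm{opt}(\Phi)$ within $2^{\log^{1-\delta}|\Phi|}$ is NP-hard for every fixed $\delta>0$.

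We construct instances of polynomial size with
$$\mathrm{opt}(\Phi)\le\mathrm{fsFGW}^\star/\bar\lambda\le\mathrm{opt}(\Phi)+1. \tag{4}$$
This suffices, because the polynomial growth and a factor 2 are absorbed by decreasing $\delta$.

**The case $q>1$, $\alpha=0$.**

*Step 1: Build a network.* We begin with the usual encoding as a minimum label path problem (see [24]). Place the clauses in series between two vertices $v_0$ and $v_*$. Within a clause, represent the terms by parallel paths whose edges are labeled by their variables. Repeat a variable if necessary so that each path has at least two edges. The resulting graph, with edge set $E$, is simple. A set $B$ satisfies $\Phi$ exactly when the edges with labels in $B$ connect $v_0$ to $v_*$.

*Step 2: Subdivide it.* Let $\gamma=4^{-\lceil q\rceil}$, and choose an integer $L$ with $2P|E|L^{1-q}\le\gamma/2$. Since $q>1$, we can take $L$ polynomial in $|\Phi|$. Define $\psi(x)=x$ for $x<1/2$ and $\psi(x)=x-1$ otherwise.

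Orient the edges. For an edge $uv$ with label $r$ and each $x\in\{0,1/L,\dots,1\}$, create a point with:

- *location features* $(1-x)\mathbf e_u+x\mathbf e_v$, each coordinate repeated $P$ times;
- *variable features* $\psi(x)\mathbf e_r\in\mathbb R^P$.

Since $\psi(0)=\psi(1)=0$, each network vertex gives a single point. The first object consists of all points except $v_*$, and the second of all points except $v_0$. Take $\lambda=\gamma/n$. A feature that changes by at least $1/4$ on some matched pair then costs $\bar\lambda$.

*Step 3: Upper bound.* Let $B$ be a minimum satisfying set, and take a simple path from $v_0$ to $v_*$ with labels in $B$. Move each point of the path one step forward, and fix all other points. Variable features outside $B$ do not change. The location features cost at most $2P|E|L^{1-q}/n\le\bar\lambda$ in total. The value is thus at most $\bar\lambda(|B|+1)$.

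*Step 4: Lower bound.* Consider any bijection. If it changes a location coordinate by at least $1/4$, the copies of that coordinate cost $P\bar\lambda\ge\bar\lambda\,\mathrm{opt}(\Phi)$. Assume it does not.

Iterating the bijection from $v_0$ must reach $v_*$. Say that a point on the edge $uv$ is *owned* by $u$ if $x<1/2$, and by $v$ otherwise. Its location coordinate at its owner is at least $1/2$.

If consecutive iterates have different owners $u$ and $v$, then both have coordinates above $1/4$ at $u$ and at $v$. So both lie on the edge joining $u$ and $v$, on opposite sides of the jump of $\psi$, with parameters less than $1/4$ apart. The variable feature of this edge changes by more than $3/4$ and costs $\bar\lambda$. These edges connect $v_0$ to $v_*$, so their labels satisfy $\Phi$. This proves (4).

**The case $0<\alpha<1$.**

*Step 1: Build parity chains.* We use a twisted chain in the style of Cai, Fürer and Immerman [25]. For a clause with terms $D_1,\dots,D_L$, each object has a start node, an end node, and $L$ layers of four nodes $(i,y,y')$ with $y,y'\in\mathbb F_2$. The start and end nodes are layers by themselves.

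Link $(i,y,y')$ to each $(i+1,y',y'')$, and link the start to each $(1,0,y')$. Link the end to each $(L,y,0)$ in the first object, and to each $(L,y,1)$ in the second. In both objects, feature $r\in[P]$ equals $\zeta$ at the nodes $(i,y,y')$ with $r\in D_i$ and $y\ne y'$, and equals 0 elsewhere.

The structure matrices have zero diagonal. Each off-diagonal entry encodes the unordered pair of layers and whether the two nodes are linked. Both objects use the same injective code, with values in $[1,2]$ separated by at least $\gamma=1/(2n^2)$. In particular, both matrices are metrics. Choose positive rationals $\zeta,\lambda$ of polynomial length with
$$P\zeta^q\le\alpha\gamma^qn^{-6},\qquad \lambda\le(1-\alpha)\zeta^q/n.$$

*Step 2: Describe the isometries.* An isometry preserves layers and links. The links between consecutive four-node layers form two disjoint copies of $K_{2,2}$, which it either keeps or swaps. On each chain, the isometries are therefore exactly the maps
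$$(i,y,y')\mapsto(i,\,y+\tau_{i-1},\,y'+\tau_i),\qquad \tau_0=0,\ \tau_L=1.$$
Such a map changes the features of those terms $D_i$ with $\tau_{i-1}\ne\tau_i$. Each clause has at least one such term, and any single term can be chosen. So the least number of features changed by an isometry is $\mathrm{opt}(\Phi)$.

*Step 3: Show that an isometry is optimal for every $\mathbf w$.* For any plan $\mathbf T$, the matrix $n\mathbf T$ is a convex combination of at most $n^2$ permutation matrices. So some bijection $\sigma$ has $T_{i\sigma(i)}\ge n^{-3}$ for all $i$.

If $\sigma$ is not an isometry, then $\alpha\,\mathrm{GW}(\mathbf T)\ge\alpha\gamma^qn^{-6}\ge P\zeta^q$. This is at least the value of $F(\cdot,\mathbf w)$ at any isometry.

If $\sigma$ is an isometry, let $\chi$ be the mass of $\mathbf T$ off its graph. Pairing each such entry $(i,j)$ with $(i,\sigma(i))$ gives $\mathrm{GW}(\mathbf T)\ge\chi n^{-3}$. Replacing $\mathbf T$ by the plan of $\sigma$ removes the GW term and adds at most $\chi P\zeta^q\le\alpha\chi n^{-3}$ to the feature term.

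Hence an isometry is optimal. Each changed feature costs $\bar\lambda$, so $\mathrm{fsFGW}^\star=\bar\lambda\,\mathrm{opt}(\Phi)$, which gives (4). Finally, the transport update is solved by choosing in each clause a term $D_i$ that minimizes $\sum_{r\in D_i}(1-w_r)$. ∎
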